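\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Recognizing permissible quantum extensions of classical games\\ from their Nash equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite set of unitary strategies in the two-player, maximally entangled Eisert--Wilkens--Lewenstein scheme is permissible if relabelling the actions of a classical $2\times2$ game always gives an isomorphic quantum game. Nash equilibria are then independent of the labels. We study the converse. For four strategies satisfying two nondegeneracy conditions, label independence of the equilibrium outcome distributions implies permissibility. In general it does not, as we show with a set of eleven strategies, each of which is played in a strict equilibrium of some game. Private information restores the implication. Consider sets of at most $m$ strategies, none equivalent to a mixture of the others. We prove that equilibrium payoffs of Bayesian games with $(1+o(1))\log_2 m$ types in total decide permissibility, and that this number of types is asymptotically optimal.
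\end{abstract}

\section{Introduction}
The Eisert--Wilkens--Lewenstein (EWL) scheme \cite{ewl} turns a classical $2\times2$ game into a game in which the players apply unitary operators to two entangled qubits. Its predictions depend strongly on the operators that are allowed \cite{bh,fh}, so a principle for choosing them is needed.

Frąckiewicz \cite{f} proposed that isomorphic classical games should have isomorphic quantum counterparts. The group $\mathsf{SU}(2)$ passes this test, while the two-parameter family of \cite{ewl} fails it. Finite strategy sets that pass are called permissible. Frąckiewicz and Szopa \cite{fs} determined the permissible sets with three strategies. Frąckiewicz, Gorczyca-Goraj and Szopa \cite{fgs} gave a sufficient criterion for sets of any finite size and derived five classes of four-strategy extensions. The pure equilibria of the Prisoner's Dilemma in these classes were found in \cite{pd}.

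The case for permissibility in \cite{f,fs,fgs} rests on equilibria. For certain strategy sets, exchanging two rows of the classical bimatrix changes the equilibria of the quantum game, and \cite{fgs} concludes that invariance under isomorphism is necessary for a valid extension. Isomorphism certainly removes this defect \cite[Lemma 1]{f}. However, it constrains every entry of the extended bimatrix at once, whereas an equilibrium may depend on only a few entries. If no game reveals a dependence of equilibria on the labels, must the strategy set be permissible? To our knowledge, this question has not been considered.

The aim of this work is to answer it for two players who share a maximally entangled state and a finite strategy set. Strategies that merely duplicate mixtures of other strategies give trivial counterexamples, so we exclude them. Even then the answer is negative for games with complete information. It becomes positive for Bayesian games, whose payoffs may depend on private types of both players. Our main result determines how much private information is required. If $\kappa(m)$ is the least total number of types for which equilibrium payoffs decide the permissibility of all such sets with at most $m$ strategies, then
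\begin{equation}\label{main}
\log_2m-4\log_2\log_2m-6\;<\;\kappa(m)\;\le\;\log_2m+148 .
\end{equation}
In particular, no fixed number of types is enough, although the payoff matrices of every extension have rank at most ten.

Section 2 recalls the necessary notions and defines the invariance of equilibria. Section 3 treats complete information. It contains a converse to the criterion of \cite{fgs} for nondegenerate four-strategy sets, followed by the counterexample with eleven strategies. Section 4 proves the two bounds in (\ref{main}).

\section{Preliminaries}
\subsection{Classical game theory}
A $2\times2$ game $\Gamma=(a,b)$ assigns payoffs $(a_{xy},b_{xy})$ to the actions $x,y\in\{0,1\}$. Bits are added modulo 2. As in \cite{fgs}, the games $\Gamma^1$, $\Gamma^2$ and $\Gamma^3$ arise from $\Gamma$ by exchanging the rows, the columns, and both. Two bimatrix games are \emph{isomorphic} if one is obtained from the other by permuting rows and permuting columns.

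\begin{definition}
A Bayesian $2\times2$ game consists of finite sets of types $T_1,T_2$ and a $2\times2$ game $(a(t,t'),b(t,t'))$ for each $(t,t')\in T_1\times T_2$. A pair of types is drawn uniformly, and each player learns only his own type. The number of types of the game is $|T_1|+|T_2|$.
\end{definition}

This is Harsanyi's model \cite{har}; any other prior can be absorbed into the payoffs. We drop the factor $1/(|T_1||T_2|)$, so that a player's payoff is the sum over all pairs of types. The game $\Gamma^i$ is obtained by applying the same relabelling to every pair of types. Games with two types are the ordinary games with complete information. Equilibria may be mixed unless stated otherwise.

\subsection{The Eisert--Wilkens--Lewenstein scheme}
A pure strategy is an operator
\[
U(\theta,\alpha,\beta)=\begin{pmatrix}e^{i\alpha}\cos\frac\theta2& ie^{i\beta}\sin\frac\theta2\\[2pt] ie^{-i\beta}\sin\frac\theta2& e^{-i\alpha}\cos\frac\theta2\end{pmatrix}\in\mathsf{SU}(2),
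\]
and we identify $U$ with $-U$. Let $X$ be the Pauli matrix $\sigma_x$ and $J=(I\otimes I+iX\otimes X)/\sqrt2$. The profile $(U,V)$ gives the result $xy$ with probability
\[
p_{xy}(U,V)=|\langle xy|J^\dagger(U\otimes V)J|00\rangle|^2 .
\]
For $U=U(\theta_1,\alpha_1,\beta_1)$ and $V=U(\theta_2,\alpha_2,\beta_2)$, with $c_j=\cos\frac{\theta_j}2$ and $s_j=\sin\frac{\theta_j}2$, these probabilities are \cite{fgs}
\begin{equation}\label{prob}
\begin{aligned}
p_{00}&=\bigl(\cos(\alpha_1+\alpha_2)c_1c_2+\sin(\beta_1+\beta_2)s_1s_2\bigr)^2,\\
p_{01}&=\bigl(\cos(\alpha_1-\beta_2)c_1s_2+\sin(\alpha_2-\beta_1)s_1c_2\bigr)^2,\\
p_{10}&=\bigl(\sin(\alpha_1-\beta_2)c_1s_2+\cos(\alpha_2-\beta_1)s_1c_2\bigr)^2,\\
p_{11}&=\bigl(\sin(\alpha_1+\alpha_2)c_1c_2-\cos(\beta_1+\beta_2)s_1s_2\bigr)^2.
\end{aligned}
\end{equation}
We extend $p$ bilinearly to mixed strategies. A bar denotes the flip of the first bit, so $\bar p_{xy}=p_{x+1,y}$. We also put
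\[
\varphi(U)=-iXU,\qquad D_\phi=\operatorname{diag}(e^{-i\phi/2},e^{i\phi/2}).
\]
The map $\varphi$ sends $U(\theta,\alpha,\beta)$ to $U(\pi-\theta,2\pi-\beta,\pi-\alpha)$ and is the one used in \cite{f,fgs}. The following facts are standard (see \cite{f,lan}).

\begin{lemma}\label{basic}
For all strategies $U,V$:
\begin{enumerate}
\item[(i)] $p_{xy}(U,V)=p_{yx}(V,U)$;
\item[(ii)] $p(\varphi(U),V)=\bar p(U,V)$;
\item[(iii)] $p(UD_\phi,VD_{-\phi})=p(U,V)$;
\item[(iv)] for fixed $V$, each $p_{xy}(U,V)$ is a quadratic form in four real coordinates of $U$. At most eight strategies $U$ give a prescribed distribution, and exactly one gives a prescribed point mass.
\end{enumerate}
\end{lemma}
\begin{proof}
The exchange of the qubits and the operator $X\otimes I$ commute with $J$, and $D_\phi\otimes D_{-\phi}$ fixes $J|00\rangle$. This gives (i)--(iii). The four brackets in (\ref{prob}) are linear in the unit vector
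\[
(c_1\cos\alpha_1,\ c_1\sin\alpha_1,\ s_1\cos\beta_1,\ s_1\sin\beta_1).
\]
Their squares sum to one, so they define an orthogonal map of $\mathbb R^4$. The distribution determines the brackets up to signs, which gives (iv).
\end{proof}

A \emph{strategy set} is a finite set $S$ of strategies containing the classical strategies $I$ and $iX$. In the extension $\Gamma_S$ both players choose from $S$ and receive $a\cdot p$ and $b\cdot p$. In a Bayesian game each type chooses a mixed strategy (see \cite{sol} for an experimental Bayesian version of the scheme). The \emph{outcome} of a profile $(A,B)$ is the family of distributions $p(A_t,B_{t'})$. We always record outcomes in the labels of $\Gamma$. Thus $\Gamma^1_S$ is the game $\Gamma_S$ with $\bar p$ in place of $p$.

\begin{definition}
A strategy set $S$ is permissible if $\Gamma_S$ and $\Gamma^i_S$ are isomorphic for every $2\times2$ game $\Gamma$ and $i=1,2,3$.
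\end{definition}

\begin{definition}
Let $k\ge2$. A strategy set $S$ is payoff $k$-invariant if, for every Bayesian $2\times2$ game $\Gamma$ with at most $k$ types and $i=1,2,3$, the games $\Gamma_S$ and $\Gamma^i_S$ have the same set of equilibrium payoff pairs. It is outcome $k$-invariant if they have the same set of equilibrium outcomes.
\end{definition}

In both definitions it is enough to consider $i=1$. The case $i=2$ follows by exchanging the players, and $i=3$ follows by composition. Outcome invariance implies payoff invariance.

\begin{lemma}\label{perm}
A strategy set $S$ is permissible if and only if there are permutations $f,g$ of $S$ such that
\begin{equation}\label{flip}
\bar p(f(U),g(V))=p(U,V)\qquad\text{for all }U,V\in S.
\end{equation}
A permissible set is outcome $k$-invariant for every $k$.
\end{lemma}
\begin{proof}
The games $\Gamma$ for which a given pair $(f,g)$ is an isomorphism from $\Gamma_S$ to $\Gamma^1_S$ form a linear subspace of $\mathbb R^8$. Finitely many proper subspaces cannot cover $\mathbb R^8$. Hence, if $S$ is permissible, one pair works for all games, which is (\ref{flip}). The converse is immediate. The last claim follows by applying $f$ or $g$ to the strategy of every type.
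\end{proof}

Two mixed strategies $A,A'$ are \emph{equivalent against} $S$ if $p(A,V)=p(A',V)$ for all $V\in S$. This is payoff equivalence in all games simultaneously.

\begin{example}
In $S=\{I,iX,U(\frac\pi3,0,0)\}$ the third strategy is equivalent to playing $I$ with probability $\frac34$ and $iX$ with probability $\frac14$. The equilibrium outcomes are therefore those of the classical game, and $S$ is outcome $k$-invariant for every $k$. Yet $S$ is not permissible \cite{fs}.
\end{example}

To exclude such examples we use the usual reduction of a strategic form \cite{my}.

\begin{definition}
A strategy set $S$ is reduced if none of its elements is equivalent against $S$ to a mixture of the others.
\end{definition}

Deleting such an element for both players does not change the equilibrium outcomes of any game. By Lemma~\ref{basic}(iv), $I$ and $iX$ are never deleted. So every strategy set can be replaced by a reduced one.

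\section{Equilibria of games with complete information}
\subsection{Extensions with four strategies}
For four strategies in general position, the criterion of \cite{fgs} can be recovered from equilibrium outcomes.

\begin{proposition}\label{four}
Let $S=\{I,iX,U_1,U_2\}$. Assume that no profile containing $U_1$ or $U_2$ gives a point mass, and that the two vectors $\bigl(p_{01}(U_j,I),p_{11}(U_j,I)\bigr)$, $j=1,2$, are linearly independent. Then the following are equivalent:
\begin{enumerate}
\item[(i)] $S$ is outcome $2$-invariant;
\item[(ii)] $S$ is permissible;
\item[(iii)] against $S$, the strategy $\varphi(U_1)$ is equivalent to $U_2$, and $\varphi(U_2)$ to $U_1$.
\end{enumerate}
\end{proposition}

The assumptions hold for almost every pair $(U_1,U_2)$, and also for $(U_1,\varphi(U_1))$ with almost every $U_1$.

\begin{proof}
Let $f$ exchange $I$ with $iX$ and $U_1$ with $U_2$. Condition (iii) says that (\ref{flip}) holds for this $f$ and $g=\mathrm{id}$. Hence (iii) implies (ii), and (ii) implies (i). Assume (i).

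The distributions $p(U,I)$, $U\in S$, are linearly independent, so they are the vertices of a tetrahedron $Q$. Two of them are the point masses $\delta_{00}$ and $\delta_{10}$. Only the profile $(I,I)$ has outcome $\delta_{00}$. Thus $\delta_{00}$ is an equilibrium outcome for the payoffs $(a,0)$ exactly when $a$ attains its maximum over $Q$ at $\delta_{00}$. In the relabelled game the same holds with $\bar Q$ in place of $Q$. Consequently $Q$ and $\bar Q$ have the same tangent cone at $\delta_{00}$ and, after flipping, also at $\delta_{10}$.

A simplex is the intersection of its tangent cones at two vertices, so $\bar Q=Q$. The flip cannot fix both $p(U_1,I)$ and $p(U_2,I)$, since the two vectors in the assumption would then be multiples of $(1,1)$. It therefore exchanges them.

Put $p'(U,V)=\bar p(f(U),V)$. By what we have just shown and Lemma~\ref{basic}, $p'=p$ whenever one of the arguments is classical. By (i), $p$ and $p'$ have the same equilibrium outcomes for all payoffs. It remains to show that $p'(U,V)=p(U,V)$ for $U,V\in\{U_1,U_2\}$.

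For $C\in\{I,iX\}$ let
\[
e=p(C,I),\qquad u=p(U,I)-e,\qquad v=p(C,V)-e,\qquad w=p(U,V)-e-u-v,
\]
and define $w'$ in the same way from $p'$. The vectors $u,v$ are nonzero. Changing $C$ preserves the coordinates $01$ and $11$ of $u$ and exchanges those of $v$. If $u$ and $v$ were parallel for both choices, $(u_{01},u_{11})$ would be proportional to $(u_{11},u_{01})$. These are the two vectors assumed independent. So we can fix $C$ with $u,v$ linearly independent.

The four distributions $p(C,\cdot)$ are linearly independent, like the four distributions $p(\cdot,I)$. Choose $a$ so that the best replies to $I$ are exactly $C$ and $U$. Choose $b_0$ so that the best replies to $C$ are exactly $I$ and $V$. By compactness, a profile with outcome close to $e$ is close to $(C,I)$. Hence, for $b$ near $b_0$, an equilibrium with such an outcome uses only $C,U$ and $I,V$. Its outcome is
\[
e+su+s'v+ss'w,
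\]
where $s,s'$ are the weights of $U,V$. This expression is injective in $(s,s')$ near the origin.

It follows that, for small $s>0$ and $b$ in a fixed ball around $b_0$, the point $e+su$ is an equilibrium outcome if and only if $b\cdot(v+sw)\le0$. The same is true with $w'$ in place of $w$. Since $b_0\cdot v=0$, the boundaries of these half-spaces meet the ball for small $s$. Thus $v+sw$ and $v+sw'$ are parallel for all small $s>0$, and so $w'-w$ is a multiple of $v$. Exchanging the roles of the players shows that it is a multiple of $u$. Therefore $w'=w$.
\end{proof}

\subsection{An extension with eleven strategies}
Consider the Pauli strategies
\[
P_{00}=I,\qquad P_{10}=iX,\qquad P_{01}=U(\pi,0,\tfrac\pi2),\qquad P_{11}=U(0,\tfrac\pi2,0)
\]
and the circle of strategies
\[
W_\omega=U\left(\tfrac\pi2,\ \tfrac\pi4-\tfrac\omega2,\ \tfrac\pi4+\tfrac\omega2\right),\qquad \omega\in\mathbb R/2\pi\mathbb Z .
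\]
We have $\varphi(W_\omega)=W_{\omega+\pi}$ and $W_\omega D_\phi=W_{\omega+\phi}$. By (\ref{prob}), the profile $(P_{cd},P_{c'd'})$ gives the result $(c+d',\,d+c')$ with certainty, and
\begin{equation}\label{table}
\begin{aligned}
p_{xy}(W_\omega,P_{cd})&=\tfrac14\bigl(1+(-1)^{x+d}\sin\omega\bigr),\\
p_{xy}(P_{cd},W_\omega)&=\tfrac14\bigl(1+(-1)^{y+d}\sin\omega\bigr),\\
p_{xy}(W_\omega,W_{\omega'})&=\tfrac14\bigl(1+(-1)^{x+y}\sin(\omega+\omega')\bigr).
\end{aligned}
\end{equation}

For any $V$, the distribution $p(W_\omega,V)$ is affine in $(\cos\omega,\sin\omega)$, by Lemma~\ref{basic}(iv). A mixture of the $W_\omega$ therefore matters only through its total weight and the barycentre of the points $e^{i\omega}$. We identify mixed strategies that agree in these two quantities and in their weights off the circle. For the same reason, a player's payoff from $W_\omega$ against a fixed strategy of the opponent has the form
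\begin{equation}\label{cosine}
\rho(\omega)=\rho_0+r\cos(\omega-\psi),\qquad r\ge0 .
\end{equation}

\begin{proposition}\label{eleven}
Let $S$ consist of the four Pauli strategies and the seven strategies $W_\omega$ with
\[
\omega\in\Omega=\left\{0,\ \tfrac\pi4,\ \tfrac{5\pi}{12},\ \tfrac{3\pi}4,\ \tfrac{5\pi}4,\ \tfrac{17\pi}{12},\ \tfrac{7\pi}4\right\}.
\]
\begin{enumerate}
\item[(i)] Every element of $S$ is played in a strict equilibrium of some $\Gamma_S$. In particular, $S$ is reduced.
\item[(ii)] $S$ is not permissible. The games $\Gamma_S$ and $\Gamma^1_S$ are non-isomorphic already for the Prisoner's Dilemma with $(a_{00},a_{01},a_{10},a_{11})=(3,0,5,1)$.
\item[(iii)] For every $2\times2$ game $\Gamma$ and $i=1,2,3$, there is a bijection between the equilibria of $\Gamma_S$ and those of $\Gamma^i_S$, with mixed strategies identified as above. It preserves outcomes and maps pure equilibria onto pure equilibria.
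\end{enumerate}
\end{proposition}
\begin{proof}
(i) If both players receive $1$ at $00$ and $0$ otherwise, every $(P_{cd},P_{dc})$ is a strict equilibrium. If both receive $(-1)^{x+y}$, the pairs of angles $(\frac\pi4,\frac\pi4)$, $(\frac{5\pi}4,\frac{5\pi}4)$ and $(0,\frac{5\pi}{12})$ are strict equilibria. For the opposite payoffs, so are $(\frac{3\pi}4,\frac{3\pi}4)$, $(\frac{7\pi}4,\frac{7\pi}4)$ and $(0,\frac{17\pi}{12})$. All of this is read from (\ref{table}).

(ii) In the Prisoner's Dilemma,
\[
a_{xy}=\tfrac94-\tfrac34(-1)^x+\tfrac74(-1)^y-\tfrac14(-1)^{x+y}.
\]
In both extensions, player 1's payoff $5$ occurs exactly in the Pauli rows and columns. An isomorphism would therefore induce permutations $f,g$ of $\Omega$ with
\begin{equation}\label{sine}
\sin\bigl(f(\omega)+g(\omega')\bigr)=-\sin(\omega+\omega').
\end{equation}
Among the non-Pauli rows of player 1's matrix, only $W_0$ is constant on the Pauli columns. The analogous statement holds for columns, so $f(0)=g(0)=0$. Setting one angle in (\ref{sine}) to zero gives $f(\frac{5\pi}{12})=g(\frac{5\pi}{12})=\frac{17\pi}{12}$. For $\omega=\omega'=\frac{5\pi}{12}$, equation (\ref{sine}) then reads $\frac12=-\frac12$.

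(iii) It is enough to treat $i=1$. Define three pairs of involutions on the Pauli strategies together with the whole circle. The table lists the images of $P_{cd}$ and $W_\omega$.
\[
\begin{array}{c|ll|ll}
 &\multicolumn{2}{c|}{\text{player 1}}&\multicolumn{2}{c}{\text{player 2}}\\ \hline
\tau_1&P_{c+1,d}&W_{\omega+\pi}&P_{cd}&W_\omega\\
\tau_2&P_{c,d+1}&W_\omega&P_{c+1,d+1}&W_{\omega+\pi}\\
\tau_3&P_{c+1,d+1}&W_{-\omega}&P_{c+1,d}&W_{-\omega}
\end{array}
\]
By (\ref{table}) and the rule for Pauli profiles, each pair satisfies the identity in (\ref{flip}) on this larger set. None of them preserves $S$. Still, $\tau_j$ sends an equilibrium of $\Gamma_S$ to an equilibrium of $\Gamma^1_S$ with the same outcome whenever the image is supported on $S$ and no preimage of an element of $S$ is a profitable deviation. We show that some $\tau_j$ always qualifies.

Call a player \emph{free} at an equilibrium if
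\begin{enumerate}
\item[(a)] his strategy has a representative that does not use $W_0$, and
\item[(b)] the unavailable strategy $W_\pi$ would not be a profitable deviation.
\end{enumerate}
The set $\Omega\setminus\{0\}$ is invariant under $\omega\mapsto\omega+\pi$. Hence $\tau_1$ qualifies if player 1 is free, and $\tau_2$ qualifies if player 2 is free. That player remains free, because $W_\pi$ in the new game corresponds to $W_0$ in the old one. The other player's angles are unchanged, and so is his status.

Now consider a player who is not free. Suppose first that (a) fails. His barycentre then lies in the triangle with vertices $1,e^{\pm i\pi/4}$, off the side opposite to $1$. So he can use only the angles $0,\pm\frac\pi4$, and $W_0$ is a best reply. In (\ref{cosine}) this forces $r=0$ or $|\psi|\le\frac\pi8$. No angle in $[\frac\pi4,\frac{7\pi}4]$ is then a profitable deviation.

Suppose instead that (b) fails. Then $\rho(\pi)>\rho(\pm\frac{3\pi}4)$, so $r>0$ and $|\psi-\pi|<\frac\pi8$. Every angle outside $[\frac{3\pi}4,\frac{5\pi}4]$ is strictly worse than one of $\pm\frac{3\pi}4$. Such an angle is neither used nor profitable.

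In both cases the reflected strategy is supported on $S$. Neither of the two angles $\frac{7\pi}{12},\frac{19\pi}{12}$ in $(-\Omega)\setminus\Omega$ is a profitable deviation. Moreover, the condition that failed also fails after reflection. Thus $\tau_3$ qualifies if neither player is free, and neither is free afterwards.

Apply $\tau_1$ if player 1 is free, $\tau_2$ if only player 2 is free, and $\tau_3$ otherwise. This rule preserves the status of both players. The same rule applied to $\Gamma^1_S$ is therefore its inverse. It clearly preserves purity.
\end{proof}

\section{Equilibria of games with private types}
In Proposition~\ref{eleven}, the angle $0$ breaks the half-turn symmetry, while $\frac{5\pi}{12}$ and $\frac{17\pi}{12}$ break the reflection symmetry. No player's equilibrium conditions depend on both defects at once. A player with several types can be sensitive to several defects, which suggests the following quantity.

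\begin{definition}
For $m\ge2$, let $\kappa(m)$ be the least $k\ge2$ such that every reduced, payoff $k$-invariant set with at most $m$ strategies is permissible.
\end{definition}

\subsection{Sets that few types cannot expose}
Call $H\subset\mathbb Z_N$ \emph{$k$-rich} if the following holds. For all $R_1,R_2\subset\mathbb Z_N$ with $|R_1|+|R_2|\le k$, and all $H_1\subset R_1$ and $H_2\subset R_2$, there is $s\in\mathbb Z_N$ such that
\begin{equation}\label{rich}
\{j\in R_1:j+s\in H\}=H_1,\qquad \{j\in R_2:j-s\in H\}=H_2 .
\end{equation}
The next lemma adapts the probabilistic construction of $k$-independent families \cite{ks}.

\begin{lemma}\label{richlemma}
For $k\ge2$ and $N=k^42^{k+4}$, there is a $k$-rich subset of $\mathbb Z_N$.
\end{lemma}
\begin{proof}
Choose $H$ uniformly at random and fix one requirement (\ref{rich}). The sets $R_1+s$ and $R_2-s$ intersect for at most $2|R_1||R_2|\le N/2$ values of $s$. Discard these values. Each union $(R_1+s)\cup(R_2-s)$ meets at most $k^2$ such unions, including itself. We can therefore select at least $N/(2k^2)$ values of $s$ with pairwise disjoint unions.

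Each selected value satisfies (\ref{rich}) with probability at least $2^{-k}$, independently of the others. The requirement fails with probability at most
\[
\exp\bigl(-N/(k^22^{k+1})\bigr)=e^{-8k^2}.
\]
There are at most $(4N)^k\le e^{5k^2}$ nonempty requirements, so with positive probability none fails.
\end{proof}

\begin{proposition}\label{lower}
For every $k\ge2$ there is a reduced set of at most $k^42^{k+6}$ strategies that is outcome $k$-invariant and not permissible.
\end{proposition}
\begin{proof}
Take $N$ and $H$ from Lemma~\ref{richlemma}, and let $h=2\pi/N$. Write $M_j=W_{(j+1/2)h}$ for the $j$-th \emph{midpoint}, and put
\[
S_0=\{D_{jh},\ \varphi(D_{jh}),\ W_{jh}:j\in\mathbb Z_N\},\qquad S=S_0\cup\{M_j:j\in H\}.
\]
Then $|S|\le4N$. Since $4$ divides $N$, the set $S$ contains $W_0$ and $W_{\pi/2}$.

\emph{The set is reduced.} The strategies $D_{jh}$ and $\varphi(D_{jh})$ give point masses against $D_{-jh}$. By Lemma~\ref{basic}(iv), they are not equivalent to mixtures of other strategies. Next, record the expectation of $(-1)^{x+y}$ against $W_0$ and against $W_{\pi/2}$. By Lemma~\ref{basic} and (\ref{table}), this pair is $(0,0)$ for the strategies just considered, and $(\sin\omega,\cos\omega)$ for $W_\omega$. The latter is an extreme point of the unit disc, which proves the claim.

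\emph{The set is not permissible.} Suppose that $f,g$ satisfy (\ref{flip}). The $W_\omega$ are exactly the elements of $S$ that never give a point mass against $S$. So $f$ and $g$ permute their set of angles $\Omega_H$ and satisfy (\ref{sine}). Taking $\omega'=0$ and $\omega'=\frac\pi2$ shows that $e^{i\omega}$ is a real-linear function of $e^{if(\omega)}$. This linear map preserves length on at least three lines, so it is orthogonal. Thus $f$ is the restriction of an isometry of the circle, and so is $g$. By (\ref{sine}), they are not both the identity.

Since $H\ne\mathbb Z_N$, the only regular $N$-gon in $\Omega_H$ is $\{jh:j\in\mathbb Z_N\}$. Hence $H$ is invariant under a translation $j\mapsto j+c$ with $c\ne0$, or under a reflection $j\mapsto c-j$. Richness excludes the first case, since it gives $s\in H$ with $s+c\notin H$. It excludes the second, since it gives $s\in H$ with $c-s\notin H$.

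\emph{The set is outcome $k$-invariant.} Fix an equilibrium of a game with at most $k$ types. We claim that each type $t$ has an index $j_t$ such that all midpoints other than $M_{j_t}$, whether in $S$ or not, are neither used by $t$ nor profitable deviations for $t$.

Let $\rho$ in (\ref{cosine}) describe the payoffs of this type, and let $v$ be its equilibrium payoff. If $r>0$, at most one midpoint has $\rho\ge v$. Otherwise some $W_{jh}$ between two such midpoints would give more than $v$. If $r=0$, no midpoint is profitable. The convex hull of the available points $e^{i\omega}$ is the regular $N$-gon with one triangle attached for each $j\in H$. So the type's strategy has a representative using at most one midpoint. This proves the claim.

By richness, there is $s$ such that
\begin{align*}
j_t+N/2+s\in H&\iff j_t\in H&&\text{for all }t\in T_1,\\
j_t-s\in H&\iff j_t\in H&&\text{for all }t\in T_2.
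\end{align*}
Apply $U\mapsto\varphi(U)D_{sh}$ to all strategies of player 1, and $V\mapsto VD_{-sh}$ to all strategies of player 2. By Lemma~\ref{basic}, these maps satisfy the identity in (\ref{flip}) on all of $\mathsf{SU}(2)$. They permute $S_0$ and shift the indices of the midpoints by $N/2+s$ and $-s$, respectively. The new profile is thus supported on $S$.

A deviation of type $t$ within $S$ corresponds to an old deviation to an element of $S_0$, to a midpoint other than $M_{j_t}$, or to $M_{j_t}$ with $j_t\in H$. None of these is profitable. We have obtained an equilibrium of $\Gamma^1_S$ with the same outcome. The reverse inclusion follows by starting from $\Gamma^1$.
\end{proof}

\subsection{Logarithmically many types suffice}
We first need to extract information about outcomes from payoffs alone. Fix the type sets and let $\mathcal W=(\mathbb R^4)^{T_1\times T_2}$. Let $q(A,B)\in\mathcal W$ be the outcome of a profile, computed throughout either from $p$ or from $\bar p$. The payoffs are $a\cdot q$ and $b\cdot q$ with $a,b\in\mathcal W$. A \emph{signed strategy} assigns to each type real weights on $S$ that sum to one. The \emph{support} of a strategy is the set of pairs (type, element of $S$) with nonzero weight.

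We use two standard facts \cite[Chapters 3 and 6]{vdd}. A semialgebraic set of positive measure has an interior point. A semialgebraic correspondence with nonempty values on an open set has a selection that is continuous on some open ball. The use of indifference equations in the next proof is related to Mas-Colell's work on generic finiteness of equilibrium payoffs \cite{mc}.

\begin{lemma}\label{signed}
Let $\Pi\in\mathcal W$, and let $O_1,O_2\subset\mathcal W$ be open balls. Suppose that every game $(a,b)\in O_1\times O_2$ has an equilibrium with payoffs $(a\cdot\Pi,b\cdot\Pi)$. Then one of these games has an equilibrium $(A,B)$ for which
\[
q(A^*,B)=q(A,B^*)=\Pi ,
\]
where $A^*,B^*$ are signed strategies whose supports are contained in those of $A,B$, respectively.
\end{lemma}
\begin{proof}
For a pair of supports $\Sigma=(\Sigma_1,\Sigma_2)$, define $O_1^\Sigma$ as follows. It consists of those $a\in O_1$ for which there is a mixed strategy $B$ with support $\Sigma_2$ such that every mixed strategy supported in $\Sigma_1$ is a best reply to $B$ and earns $a\cdot\Pi$. Define $O_2^\Sigma$ symmetrically. These sets are semialgebraic, and the finitely many products $O_1^\Sigma\times O_2^\Sigma$ cover $O_1\times O_2$. Fix $\Sigma$ for which both factors have interior points.

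Let $\mathcal A,\mathcal B$ be the affine spaces of signed strategies supported in $\Sigma_1,\Sigma_2$. For $w\in\mathcal W$, consider the conditions
\begin{equation}\label{system}
A^*\in\mathcal A,\qquad w\cdot q(A^*,B')=w\cdot\Pi\quad\text{for all }B'\in\mathcal B .
\end{equation}
They amount to a finite linear system in $A^*$ with coefficients polynomial in $w$. It is solvable on $O_2^\Sigma$, so its coefficient matrix and its augmented matrix have the same generic rank. It is therefore solvable for every $w$ outside a proper algebraic subset of $\mathcal W$.

Choose the strategy $B=B(a)$ in the definition of $O_1^\Sigma$ continuously on some ball. Take $a$ in this ball for which (\ref{system}), with $w=a$, has a solution $A^*$. For $a'$ near $a$, the definition of $B(a')$ and (\ref{system}) give
\[
a'\cdot\bigl(q(A^*,B(a'))-\Pi\bigr)=0,\qquad a\cdot\bigl(q(A^*,B(a'))-\Pi\bigr)=0 .
\]
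Put $a'=a+\eta w$ for an arbitrary $w$, subtract, divide by $\eta$, and let $\eta\to0$. The result is $q(A^*,B(a))=\Pi$.

Symmetrically, we obtain $b\in O_2^\Sigma$, an associated mixed strategy $A$, and $B^*\in\mathcal B$ with $q(A,B^*)=\Pi$. By the definition of $O_1^\Sigma$ and $O_2^\Sigma$, the profile $(A,B(a))$ is an equilibrium of $(a,b)$.
\end{proof}

The proof of the upper bound uses the halving argument for witness sets \cite{klrs}. Logarithmic bounds of a similar kind occur in reconstruction problems for group actions \cite{ackr}. The leading constant comes from Lemma~\ref{basic}(iv), which leaves only $O(m)$ candidates to be halved.

\begin{proposition}\label{upper}
Let $S$ be a reduced set of $m$ strategies. If $S$ is payoff $k$-invariant for $k=\lfloor\log_2m\rfloor+148$, then $S$ is permissible.
\end{proposition}
\begin{proof}
Extend $p$ bilinearly to $\mathbb R^S\times\mathbb R^S$. Its left and right kernels coincide by Lemma~\ref{basic}(i). Let $E$ be the quotient of $\mathbb R^S$ by this kernel, so that $p$ is nondegenerate on $E\times E$. Quadratic forms in four variables form a space of dimension ten, so $n=\dim E\le10$. Since $S$ is reduced, its elements are the distinct vertices of a polytope $K\subset E$. Fix a basis $V_1=I,V_2,\dots,V_n$ of $E$ consisting of elements of $S$. Write $p^0=p$ and $p^1=\bar p$.

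\emph{Step 1: candidates.} A \emph{candidate} is a triple $(F,G,\varepsilon)$, with $F,G$ invertible linear maps of $E$ and $\varepsilon\in\{0,1\}$, such that
\begin{equation}\label{cand}
p^\varepsilon(Fz,Gz')=p(z,z')\quad\text{for all }z,z'\in E,
\end{equation}
and such that $FV_1,\dots,FV_n$ and $GI$ belong to $S$. Its \emph{shape} is the pair of polytopes $(F^{-1}K,G^{-1}K)$. The triple $(\mathrm{id},\mathrm{id},0)$ is a candidate.

There are $2m$ choices of $\varepsilon$ and $GI$. Given these, Lemma~\ref{basic}(iv) leaves at most one choice of $FV_1$ and at most eight choices of each other $FV_j$. Finally, $F$ and $\varepsilon$ determine $G$ by nondegeneracy. So there are at most $2m\cdot8^9=2^{28}m$ candidates.

Suppose that two candidates $(F_0,G_0,\varepsilon_0)$ and $(F,G,1-\varepsilon_0)$ have the same shape. Then $FF_0^{-1}$ and $GG_0^{-1}$ permute the vertices of $K$ and satisfy (\ref{flip}). It therefore suffices to find two such candidates.

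\emph{Step 2: isolating one shape.} A \emph{test} consists of a player and a linear functional on $E$. Its value on a shape is the maximum of the functional over that player's polytope. As long as at least two shapes remain, choose a test that is not constant on them, and retain only a smallest class of shapes with a common value. Each step at least halves the number of shapes. By a small perturbation, the functional can always be chosen to have a unique maximizer on every polytope that occurs.

We obtain one shape $(K_1,K_2)$ and at most $\log_2m+28$ tests such that every other shape differs from it in some test. Let $(F_0,G_0,\varepsilon_0)$ be a candidate with this shape. Note that every $V_j$ is a vertex of $K_1$, and $I$ is a vertex of $K_2$.

\emph{Step 3: the games.} Each type $t$ receives a functional $\ell_t$ and a vertex $z_t$ of its player's polytope $K_1$ or $K_2$, such that $z_t$ is the unique maximizer of $\ell_t$ on that polytope. The types are as follows.
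\begin{itemize}
\item For each $j$, player 1 has types $(j,0),\dots,(j,n)$, all with vertex $V_j$. The functionals $\ell_{j,1},\dots,\ell_{j,n}$ form a basis of $E^*$, and $\ell_{j,0}$ is a combination of them with positive coefficients. This is possible because the functionals maximized only at $V_j$ form a nonempty open convex cone.
\item Player 2 has $n$ types whose vertices form a basis of $E$ containing $I$.
\item For each test, the corresponding player has one type with the functional of that test.
\end{itemize}
There are at most $n(n+1)+n+\log_2m+28\le\log_2m+148$ types. All the stated properties of the functionals, including the separation of $(K_1,K_2)$ from the other shapes, survive small perturbations.

Put $\Pi(t,t')=p(z_t,z_{t'})$. A payoff array $a\in\mathcal W$ defines the functionals
\[
z\mapsto\sum_{t'\in T_2}a(t,t')\cdot p(z,z_{t'}),\qquad t\in T_1 .
\]
The $z_{t'}$ span $E$ and $p$ is nondegenerate, so every family of functionals arises in this way. Hence there is an open ball $O_1$ of arrays whose functionals have all the properties above. Choose $O_2$ in the same way for player 2.

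For $(a,b)\in O_1\times O_2$, the pure profile $(F_0z_t,G_0z_{t'})$ is an equilibrium of the game played with $p^{\varepsilon_0}$, and its outcome is $\Pi$. Put $\varepsilon=1-\varepsilon_0$. By payoff invariance, the game played with $p^\varepsilon$ has an equilibrium with payoffs $(a\cdot\Pi,b\cdot\Pi)$. Lemma~\ref{signed} gives one such game, an equilibrium $(A,B)$, and signed strategies $A^*,B^*$ with
\begin{equation}\label{mimic}
p^\varepsilon(A^*_t,B_{t'})=p(z_t,z_{t'})=p^\varepsilon(A_t,B^*_{t'})\qquad\text{for all }t,t'.
\end{equation}
From now on, $\ell_t$ denotes the functionals of this game.

\emph{Step 4: a second candidate.} Regard all strategies as points of $E$. By the first equality in (\ref{mimic}) and nondegeneracy, every linear relation among the $A^*_t$ also holds among the $z_t$, $t\in T_1$. The latter span $E$. So $A^*_t\mapsto z_t$ defines a linear map from a subspace of $E$ onto $E$, which must be an automorphism of $E$. The same argument applies to player 2. We obtain invertible maps $F,G$ that satisfy (\ref{cand}), with $Fz_t=A^*_t$ and $Gz_{t'}=B_{t'}$.

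Against $B$, type $t$ earns $\ell_t(F^{-1}U)$ from $U$. Since $A^*_t=Fz_t$ is an affine combination of best replies,
\begin{equation}\label{tests}
\max_{F^{-1}K}\ell_t=\ell_t(z_t)=\max_{K_1}\ell_t\qquad\text{for all }t\in T_1 .
\end{equation}

Let $U$ be used by type $(j,0)$ in $A$. By (\ref{tests}), $\ell_{j,l}(F^{-1}U)\le\ell_{j,l}(V_j)$ for $l=1,\dots,n$, while equality holds for their positive combination $\ell_{j,0}$. All these inequalities are therefore equalities, and $F^{-1}U=V_j$. Hence $FV_j\in S$, and $A_{(j,0)}$ is the pure strategy $FV_j$.

The point $GI$ is one of the mixed strategies $B_{t'}$, and it gives a point mass against the pure strategy $FI$. By Lemma~\ref{basic}(i) and (iv), it is pure. Thus $(F,G,\varepsilon)$ is a candidate.

The second equality in (\ref{mimic}) likewise gives maps $F',G'$ satisfying (\ref{cand}), with $F'z_t=A_t$ and $G'z_{t'}=B^*_{t'}$. We have $F'V_j=A_{(j,0)}=FV_j$. Hence $F'=F$, and consequently $G'=G$. The argument for (\ref{tests}), applied to player 2, now gives
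\[
\max_{G^{-1}K}\ell_{t'}=\max_{K_2}\ell_{t'}\qquad\text{for all }t'\in T_2 .
\]
The shape of $(F,G,\varepsilon)$ agrees with $(K_1,K_2)$ in every test, so the two shapes are equal. By Step 1, $S$ is permissible.
\end{proof}

\begin{corollary}
A reduced strategy set is permissible if and only if it is payoff $k$-invariant for every $k$. The bounds (\ref{main}) hold for all $m\ge2$. In particular, $\kappa(m)/\log_2m\to1$ as $m\to\infty$.
\end{corollary}
\begin{proof}
The first claim and the upper bound follow from Lemma~\ref{perm} and Proposition~\ref{upper}. For the lower bound, let $L=\log_2m$ and $k=\lfloor L-4\log_2L-6\rfloor$. If $k<2$, the bound follows from $\kappa(m)\ge2$. Otherwise $k^42^{k+6}\le m$, and Proposition~\ref{lower} gives $\kappa(m)\ge k+1$.
\end{proof}

The lower bound was proved for outcomes and the upper bound for payoffs. Therefore (\ref{main}) also holds when $\kappa$ is defined through outcome invariance.

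\section{Conclusions}
We asked whether the permissibility of a finite EWL extension can be recognized from its equilibria. With complete information, equilibrium outcomes suffice for nondegenerate four-strategy sets. They do not suffice in general: the eleven-strategy extension has non-isomorphic relabellings whose equilibria correspond one to one in every game. Label independence of ordinary Nash equilibria therefore does not by itself justify the isomorphism requirement.

Bayesian games supply the missing justification. For reduced sets, permissibility is equivalent to label independence of their equilibrium payoffs, and $(1+o(1))\log_2m$ types are necessary and sufficient for sets of at most $m$ strategies.

We have not optimized the additive terms in (\ref{main}). We also do not know the smallest size of a reduced counterexample under complete information. In particular, Proposition~\ref{four} leaves the degenerate four-strategy sets open.

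\begin{thebibliography}{99}
\bibitem{ewl} J. Eisert, M. Wilkens, M. Lewenstein, Quantum games and quantum strategies, Phys. Rev. Lett. 83 (1999) 3077.
\bibitem{bh} S. C. Benjamin, P. M. Hayden, Comment on ``Quantum games and quantum strategies'', Phys. Rev. Lett. 87 (2001) 069801.
\bibitem{fh} A. P. Flitney, L. C. L. Hollenberg, Nash equilibria in quantum games with generalized two-parameter strategies, Phys. Lett. A 363 (2007) 381.
\bibitem{f} P. Frąckiewicz, Strong isomorphism in Eisert--Wilkens--Lewenstein type quantum games, arXiv:1701.05633.
\bibitem{fs} P. Frąckiewicz, M. Szopa, Permissible extensions of classical to quantum games combining three strategies, arXiv:2404.06196.
\bibitem{fgs} P. Frąckiewicz, A. Gorczyca-Goraj, M. Szopa, Permissible four-strategy quantum extensions of classical games, arXiv:2405.07380.
\bibitem{pd} P. Frąckiewicz, A. Gorczyca-Goraj, K. Grzanka, K. Nowakowska, M. Szopa, Nash equilibria in four-strategy quantum game extensions of the Prisoner's Dilemma, arXiv:2411.01711.
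\bibitem{har} J. C. Harsanyi, Games with incomplete information played by ``Bayesian'' players, Part I, Management Sci. 14 (1967) 159.
\bibitem{lan} S. E. Landsburg, Nash equilibria in quantum games, arXiv:1110.1351.
\bibitem{sol} N. Solmeyer et al., Demonstration of a Bayesian quantum game on an ion-trap quantum computer, Quantum Sci. Technol. 3 (2018) 045002.
\bibitem{my} R. B. Myerson, Game Theory: Analysis of Conflict, Harvard University Press, 1991.
\bibitem{ks} D. J. Kleitman, J. Spencer, Families of $k$-independent sets, Discrete Math. 6 (1973) 255.
\bibitem{vdd} L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.
\bibitem{mc} A. Mas-Colell, Generic finiteness of equilibrium payoffs for bimatrix games, J. Math. Econom. 46 (2010) 382.
\bibitem{klrs} E. Kushilevitz, N. Linial, Y. Rabinovich, M. Saks, Witness sets for families of binary vectors, J. Combin. Theory Ser. A 73 (1996) 376.
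\bibitem{ackr} N. Alon, Y. Caro, I. Krasikov, Y. Roditty, Combinatorial reconstruction problems, J. Combin. Theory Ser. B 47 (1989) 153.
\end{thebibliography}

\end{document}
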